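# The effective number of observations for kernel learning with strongly mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We study kernel learning with Lipschitz losses and α-mixing samples, with no assumption on the capacity of the kernel. We prove that a slightly randomized online kernel algorithm cannot tell strongly mixing samples from independent ones. After a small Gaussian smoothing, its outputs on $n$ samples of the two kinds differ by at most $30n\alpha$ in total variation, in any dimension. For convex losses, such as the hinge loss, this recovers the error bound known from stability and leave one out analysis. The learning rate is $m^{-1/2}(\log m)^{1/(2b)}$ when $\alpha_i\le ae^{-ci^b}$, for every $b>0$, and $m^{-t/(2t+2)}$ when $\alpha_i\le ai^{-t}$. Convexity is essential. For general Lipschitz losses no algorithm can beat $m^{-b}/\log m$ in the first case (with $b\le1$) or $(\log m)^{-2}$ in the second. Thus the effective number of observations of an exponentially strongly mixing sample is nearly $m$ for all convex Lipschitz losses, in line with a conjecture of Sun and Wu, but it can be an arbitrarily small power of $m$ without convexity.

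**Keywords** Strong mixing condition · Convex loss · Online learning · Capacity independent error bounds · Effective number of observations

**Mathematics Subject Classifications (2020)** Primary 68T05 · 62G08 · Secondary 60G10

## 1 Introduction

Let $X$ be a compact metric space, $Y\subset\mathbb R$, and $\rho$ a probability measure on $Z=X\times Y$. A loss $V:Y\times\mathbb R\to[0,\infty)$ defines the risk

$$\mathcal E(f)=\int_Z V(y,f(x))\,d\rho .$$

The learning problem is to find a function of small risk from samples $z_i=(x_i,y_i)$, $1\le i\le m$, each with distribution $\rho$. Given a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the standard choice is

$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(y_i,f(x_i))+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

Suppose that $V$ is convex and Lipschitz, as it is for support vector machines, logistic regression and quantile regression. For independent samples, stability analysis [5] and leave one out analysis [26] give

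$$\mathbb E\,\mathcal E(f_{\mathbf z,\gamma})\le\inf_{f\in\mathcal H_K}\big\{\mathcal E(f)+\gamma\|f\|_K^2\big\}+\frac{C}{\gamma m}.\tag{1.2}$$

This bound does not involve the capacity of $\mathcal H_K$. It yields the optimal rate $m^{-1/2}$ relative to a ball of $\mathcal H_K$. Rademacher averages [3] give that rate even without convexity.

Sun and Wu [23] derived capacity independent bounds for the least square loss with α-mixing samples. For coefficients $\alpha_i\le ae^{-ci^b}$, their rates agree with their rates for independent samples up to a logarithm. The Bernstein inequality of Modha and Masry [19] credits such a sample with only $m^{b/(1+b)}$ "effective observations", and Sun and Wu conjectured that the true number is close to $m$. Their integral operator method is tied to the square loss. They therefore also asked whether the three general techniques above extend to dependent samples.

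Under the stronger β-mixing condition such extensions exist [1, 20, 21]. There, well separated samples can be replaced by independent ones at a small cost in total variation [4, 25]. For α-mixing variables in infinite dimension this replacement is not possible [9], and two other approaches have been used.

The first applies a covariance inequality to the gradient of the risk at one fixed function; see [22] and [23, Proposition 4.1]. For summable coefficients it gives $1/(\gamma\sqrt m)$ in place of $1/(\gamma m)$ in (1.2), and so the rate $m^{-1/4}$. The refinements in [23, 24] are specific to least squares. The second approach combines Bernstein inequalities [17–19] with uniform convergence [8, 13, 14]. It loses only logarithms when $b\ge1$. For slower mixing and kernels of arbitrary capacity it loses a power of $m$, and we shall see that for small $b$ it must.

In this paper we recover (1.2) under α-mixing, with $m$ replaced by the same effective number that blocking gives under β-mixing. The estimator is a randomized online counterpart of (1.1). The main tool is a comparison theorem: although the samples cannot be coupled with independent ones, the smoothed output of the algorithm can. We also prove lower bounds showing that Rademacher bounds do not extend, and that the effective number of observations can be far below $m$ for nonconvex losses. The results are stated in Section 2 and proved in Sections 4–7.

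The proof of the comparison theorem borrows from differential privacy. Starting a running sum from noise is the device behind pan-private counters [11]. Replacing samples one at a time while using the privacy of the internal state is the method of the lower bounds in [2, 7]. Gaussian process noise for kernel methods appears in [12], and its dimension free cost for linear prediction in [16]. We add two ingredients. One is a noisy update, acting in a single direction, that exactly restores an isotropic Gaussian component of the state. The other is the observation that each replacement error is then a Hilbert space covariance, which α-mixing controls.

## 2 Main results

Throughout the paper $\sup_xK(x,x)\le1$ and $K_x=K(x,\cdot)$. Losses are measurable, satisfy $\mathcal E(0)<\infty$, and are 1-Lipschitz in the second variable. When $V$ is convex in that variable, $V'$ denotes its right derivative. The sequence $\{z_i\}$ is strictly stationary, although the upper bounds use only that each $z_i$ has distribution $\rho$.

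For two σ-fields let

$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|.$$

**Definition 2.1** The sequence $\{z_i\}$ is strongly mixing, or α-mixing, if

$$\alpha_i=\sup_{k\ge1}\alpha\big(\sigma(z_l:l\le k),\,\sigma(z_l:l\ge k+i)\big)\longrightarrow0\quad\text{as }i\to\infty .$$

We now describe the algorithm. Let $G$ and $G'$ be centered Gaussian processes on $X$ with covariance $K$, and let $\xi_j,\xi_j'$ be standard normal variables. All of these are independent of each other and of the data. Given $n\ge2$ samples $z_1,\dots,z_n$ and measurable rules $\psi_j:\mathbb R\times Z\to[-1,1]$, put $F_0=0$ and

$$F_j=F_{j-1}+\Big\{\psi_j\big(F_{j-1}(x_j)+2G(x_j)+8\xi_j,\;z_j\big)+\tfrac12\xi_j'\Big\}K_{x_j},\qquad \bar F=\frac1n\sum_{j=0}^{n-1}F_j .\tag{2.1}$$

The process $G$ is needed only at the sample points, where it is a Gaussian vector whose covariance is the Gram matrix. The process $G'$ appears only in the analysis.

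For a convex loss, choose $\gamma>0$ and an integer $1\le k\le m/2$, and let $n=\lfloor m/k\rfloor$. Run (2.1) on $z_k,z_{2k},\dots,z_{nk}$ with

$$\psi_j(s,(x,y))=-V'(y,\eta s),\qquad\eta=\frac1{\gamma n},\qquad\text{and output }\ \hat f=\eta\bar F\in\mathcal H_K .\tag{2.2}$$

This is averaged online gradient descent with step size $\eta$, with predictions and coefficients perturbed by noise of order $\eta$.

**Theorem 2.2** *Let $V$ be convex. For every $0<\delta<1$, with confidence $1-\delta-30n\alpha_k$,*

$$\mathcal E(\hat f)\le\inf_{f\in\mathcal H_K}\big\{\mathcal E(f)+\gamma\|f\|_K^2\big\}+\frac{C\log(2/\delta)}{\gamma n},$$

*where $C$ is an absolute constant.*

Theorem 2.2 rests on the following comparison, which requires neither convexity nor continuity of the rules. Functions are identified with their coefficient sequences in an orthonormal basis of $\mathcal H_K$, as explained in Section 3.

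**Theorem 2.3** *Let $z_1,\dots,z_n$ be random elements of $Z$, and let $\zeta$ be a further random element, for example later data. Suppose that*

$$\alpha\big(\sigma(z_j),\,\sigma(z_{j+1},\dots,z_n,\zeta)\big)\le\alpha,\qquad1\le j\le n .$$

*Define, by (2.1),*

$$U=\big(F_n+2G,\ \bar F+2G+2G'\big).$$

*Define $U^*$ in the same way from samples $z_1^*,\dots,z_n^*$ that have the same marginal distributions and are independent of each other and of everything else. Then for every measurable set $E$,*

$$\big|P\{(U,\zeta)\in E\}-P\{(U^*,\zeta)\in E\}\big|\le30\,n\,\alpha .$$

At any point of $X$ the smoothing in $U$ has the size of a single term of $F_n$, however large $n$ is. This is why it does not affect the learning rate.

To state rates, write

$$\mathcal R(f)=\mathcal E(f)-\inf_{\|g\|_K\le1}\mathcal E(g).$$

Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable functions. We also consider the usual approximation condition, with $0<\beta\le1$:

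$$\inf_{f\in\mathcal H_K}\big\{\mathcal E(f)-\mathcal E^*+\gamma\|f\|_K^2\big\}=O(\gamma^\beta).\tag{2.3}$$

The next two statements hold with any fixed confidence, for the choices of $k$ and $\gamma$ given in Section 6.

**Corollary 2.4** *Let $V$ be convex and $\alpha_i\le ai^{-t}$ for some $a,t>0$. Then*

$$\mathcal R(\hat f)\le O\big(m^{-\frac{t}{2(t+1)}}\big).$$

*Under (2.3), $\mathcal E(\hat f)-\mathcal E^*=O\big(m^{-\frac{t\beta}{(t+1)(\beta+1)}}\big)$.*

**Corollary 2.5** *Let $V$ be convex and $\alpha_i\le ae^{-ci^b}$ for some $a,b,c>0$. Then*

$$\mathcal R(\hat f)\le O\big(m^{-\frac12}(\log m)^{\frac1{2b}}\big).$$

*Under (2.3), $\mathcal E(\hat f)-\mathcal E^*=O\big(\{(\log m)^{1/b}/m\}^{\frac\beta{\beta+1}}\big)$.*

We make three comments on these rates.

1. The exponent $1/2$ is optimal even for independent samples. To see this, take a one point input space, the hinge loss, and $P(y=1)=\frac12\pm\frac1{8\sqrt m}$. Corollary 2.5 is therefore sharp up to the logarithm.
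2. In Corollary 2.5 the effective number of observations is $m/(\log m)^{1/b}$, in place of $m^{b/(1+b)}$. The gain over the Bernstein approach lies in the range $b<1$.
3. The exponent in Corollary 2.4 exceeds the exponent $1/4$ of the covariance approach for every $t>1$, and it tends to $1/2$ as $t\to\infty$.

For independent samples, empirical risk minimization over the unit ball achieves $\mathcal R\le O(m^{-1/2})$ for every 1-Lipschitz loss, convex or not [3]. The last theorem shows that this fails under strong mixing.

**Theorem 2.6** *Fix one of the two decay conditions*

$$\alpha_i\le ae^{-ci^b}\quad(0<b\le1),\qquad\qquad\alpha_i\le ai^{-t}\quad(t>0).$$

*Put $\epsilon_m=m^{-b}/\log m$ in the first case and $\epsilon_m=(\log m)^{-2}$ in the second. There is $c_0>0$, depending only on the decay parameters, such that the following hold for every $m\ge2$.*

(i) *There are a kernel and a 1-Lipschitz loss with this property. For every learning algorithm, possibly randomized and with arbitrary output function $f_{\mathbf z}$, some strictly stationary sequence satisfying the decay condition has*

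$$P\{\mathcal R(f_{\mathbf z})\ge c_0\epsilon_m\}\ge\tfrac13 .$$

(ii) *There are a kernel, a convex 1-Lipschitz loss and a strictly stationary sequence satisfying the decay condition such that*

$$P\Big\{\sup_{\|f\|_K\le1}\Big|\mathcal E(f)-\frac1m\sum_{i=1}^mV(y_i,f(x_i))\Big|\ge c_0\epsilon_m^2\Big\}\ge\tfrac13 .$$

By (i), the effective number of observations for general Lipschitz losses is at most of order $m^{2b}(\log m)^2$ in the first case and $(\log m)^4$ in the second. By (ii), uniform convergence over the ball is too slow to give Corollary 2.4 for any $t$, or Corollary 2.5 for $b<1/4$.

## 3 Preliminaries

In the upper bounds, the mixing condition enters only through the following inequality of Dehling and Philipp [10]; see also [23, Lemma 3.3].

**Lemma 3.1** *Let $A$ and $B$ be bounded random elements of a separable Hilbert space, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively. Then*

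$$|\mathbb E\langle A,B\rangle-\langle\mathbb EA,\mathbb EB\rangle|\le15\,\alpha(\mathcal A,\mathcal B)\,\sup\|A\|\,\sup\|B\| .$$

Fix an orthonormal basis $\{\varphi_i\}_{i\in I}$ of $\mathcal H_K$, where $I$ is finite or $I=\mathbb N$. We identify $\mathcal H_K$ with $\ell^2(I)$, regarded as a subset of $\Omega=\mathbb R^I$ with its product σ-field. Thus $K_x=(\varphi_i(x))_i$. For $w\in\Omega$ define

$$w(x)=\limsup_{d\to\infty}\sum_{i\le d}w_i\varphi_i(x)\in[-\infty,\infty].$$

This is jointly measurable in $(w,x)$. We set $\psi_j(\pm\infty,z)=0$ and $V(y,\pm\infty)=\infty$. Then $\mathcal E$ is a measurable function on $\Omega$.

Let $\Gamma$ be the standard Gaussian product measure on $\Omega$. We realize $G$ and $G'$ as independent elements with law $\Gamma$. For each $x$ the series $G(x)$ converges almost surely and is $N(0,K(x,x))$. In particular $(v+sG)(x)=v(x)+sG(x)$ almost surely for any $v\in\Omega$ and $s\in\mathbb R$.

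**Lemma 3.2**

(1) *For $s\in\mathbb R$, the law of $G+sK_x$ has density $g\mapsto\exp\{sg(x)-s^2K(x,x)/2\}$ with respect to $\Gamma$. The inner product in $L^2(\Gamma)$ of the densities for $s$ and $s'$ is $\exp\{ss'K(x,x)\}$.*

(2) *For $\Lambda\ge1$, we have $P\{\int|G(x)|\,d\rho>3\Lambda\}\le e^{-\Lambda}$.*

*Proof* Part (1) is the Cameron–Martin formula, followed by a one dimensional Gaussian integral. For (2), Jensen's inequality gives $\mathbb E\exp\int|G(x)|\,d\rho\le2e^{1/2}<e^2$. Now apply Markov's inequality. □

In Section 7 we use the Chernoff bounds for a Poisson variable $\Pi$ with mean $\lambda$:

$$P\{\Pi\le\lambda/2\}\le e^{-\lambda/8},\qquad P\{\Pi\ge2\lambda\}\le e^{-\lambda/3}.\tag{3.1}$$

## 4 Comparison with independent samples

We regard (2.1) as a recursion for a state $(u_j,r_j)\in\Omega^2$. It starts from $(u_0,r_0)=(2G,2G')$, and step $j$ consists of the two moves

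$$r_j=r_{j-1}+\frac{u_{j-1}}n,\qquad u_j=u_{j-1}+\Big\{\psi_j\big(u_{j-1}(x_j)+8\xi_j,z_j\big)+\tfrac12\xi_j'\Big\}K_{x_j}.\tag{4.1}$$

Then $u_j=F_j+2G$ and $U=(u_n,r_n)$.

Reading the state at $x_j$ uses up part of its Gaussian randomness in the direction $K_{x_j}$. The first lemma shows that $\xi_j'$ restores that part exactly.

**Lemma 4.1** *Fix $v\in\Omega$, $z=(x,y)$, $1\le\lambda\le4$ and a rule $\psi$. Let $u=v+\sqrt\lambda\,G$ and*

$$u^+=u+\big\{\psi(u(x)+8\xi,z)+\tfrac12\xi'\big\}K_x .$$

(1) *The element $u^+$ has the law of $v+MK_x+\sqrt\lambda\,G$, where $M$ is a real random variable independent of $G$.*

(2) *The law of $(u^+-v)/\sqrt\lambda$ has a density $p_{v,z}$ with respect to $\Gamma$, and $\|p_{v,z}\|_{L^2(\Gamma)}\le4$.*

*The law of $M$ is measurable in $(v,z)$, and $p_{v,z}(g)$ is jointly measurable in $(v,z,g)$.*

*Proof* Put $S=\sqrt\lambda\,G(x)+8\xi$. It is centered Gaussian with variance $\sigma^2=\lambda K(x,x)+64$, and $u(x)+8\xi=v(x)+S$. The covariance of $S$ with the $i$th coordinate of $\sqrt\lambda\,G$ is $\lambda\varphi_i(x)$. Hence

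$$\tilde G=\sqrt\lambda\,G-\frac{\lambda S}{\sigma^2}K_x$$

is a centered Gaussian sequence independent of $S$, with covariance $\lambda\,\mathrm{Id}-(\lambda^2/\sigma^2)K_x\otimes K_x$.

Since $\lambda^2/\sigma^2\le1/4$, we may represent

$$\tfrac12\xi'=\frac\lambda\sigma\,\chi_1+\theta\chi_2,\qquad\theta^2=\frac14-\frac{\lambda^2}{\sigma^2},$$

where $\chi_1,\chi_2$ are standard normal, independent of each other and of $(G,\xi)$. Then

$$u^+=v+MK_x+\Big(\tilde G+\frac\lambda\sigma\chi_1K_x\Big),$$

where

$$M=M_0+\psi(v(x)+S,z),\qquad M_0=\frac{\lambda S}{\sigma^2}+\theta\chi_2 .$$

The term in parentheses is a centered Gaussian sequence with covariance $\lambda\,\mathrm{Id}$. It is independent of $(S,\chi_2)$, and hence of $M$. This proves (1).

By Lemma 3.2(1), the density in (2) is

$$p_{v,z}(g)=\mathbb E\exp\Big\{\frac{Mg(x)}{\sqrt\lambda}-\frac{M^2K(x,x)}{2\lambda}\Big\}.$$

Let $M'$ be an independent copy of $M$. The variable $M_0$ is $N(0,1/4)$, and $M^2/2\le M_0^2+1$. Therefore

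$$\|p_{v,z}\|_{L^2(\Gamma)}^2=\mathbb Ee^{MM'K(x,x)/\lambda}\le\big(\mathbb Ee^{M^2/2}\big)^2\le\big(e\,\mathbb Ee^{M_0^2}\big)^2=2e^2<16 .$$

The measurability assertions follow from the explicit formulas. □

Call a random element of $\Omega^2$ *$\lambda$-smooth* if it has the law of $(v+\sqrt\lambda\,G,\ w+\sqrt\lambda\,G')$ for some random pair $(v,w)$ independent of $(G,G')$. Let $(u_j^*,r_j^*)$ be the states obtained from the independent samples $z_j^*$, and put

$$\lambda_j=4(1-1/n)^j .$$

Since $n\ge2$, we have $1\le\lambda_j\le4$ for $0\le j\le n$.

**Lemma 4.2** *For $1\le j\le n$, both $(u_{j-1}^*,r_j^*)$ and $(u_j^*,r_j^*)$ are $\lambda_j$-smooth.*

*Proof* The initial state is $\lambda_0$-smooth. Suppose that $(u_{j-1}^*,r_{j-1}^*)$ is $\lambda_{j-1}$-smooth. After the first move in (4.1), the coordinates of the Gaussian part are independent pairs with covariance

$$\lambda_{j-1}\begin{pmatrix}1&1/n\\1/n&1+1/n^2\end{pmatrix}=\lambda_j\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac{\lambda_{j-1}}n\begin{pmatrix}1&1\\1&1+1/n\end{pmatrix}.$$

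The last matrix is positive semidefinite. So the Gaussian part is, in law, the sum of $\sqrt{\lambda_j}\,(G,G')$ and an independent Gaussian pair, which we absorb into $(v,w)$. Thus $(u_{j-1}^*,r_j^*)$ is $\lambda_j$-smooth.

The sample $z_j^*$ is independent of this pair. Condition on $(v,w,z_j^*)$ and apply Lemma 4.1(1) to the first component. The second component is unchanged, and its Gaussian part is independent of everything used in the update. Hence $(u_j^*,r_j^*)$ is $\lambda_j$-smooth. □

*Proof of Theorem 2.3* For $0\le j\le n$, run (4.1) on

$$z_1^*,\dots,z_j^*,\ z_{j+1},\dots,z_n .$$

Let $\pi_j$ be the probability that the final state, paired with $\zeta$, lies in $E$. We must bound $|\pi_0-\pi_n|$, so it suffices to prove $|\pi_{j-1}-\pi_j|\le30\alpha$ for each $j$.

Put $\omega=(z_{j+1},\dots,z_n,\zeta)$. The runs defining $\pi_{j-1}$ and $\pi_j$ both reach $(u_{j-1}^*,r_j^*)$, and this pair is independent of $(z_j,z_j^*,\omega)$. By Lemma 4.2 it has the law of $(v+\sqrt{\lambda_j}\,G,\ r)$, where $G$ is independent of $(v,r)$. Let $\nu$ be the law of $(v,r)$.

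For fixed $v,r,\omega$ and $g\in\Omega$, start from the state $(v+\sqrt{\lambda_j}\,g,\ r)$ and carry out steps $j+1,\dots,n$ with the data in $\omega$. Let $\Psi_{v,r,\omega}(g)\in[0,1]$ be the probability, over the noise variables of these steps, that the resulting state paired with $\zeta$ lies in $E$. Lemma 4.1(2) and Fubini's theorem give

$$\pi_{j-1}=\int\mathbb E\,\langle p_{v,z_j},\Psi_{v,r,\omega}\rangle\,d\nu(v,r),\qquad\pi_j=\int\langle\mathbb E\,p_{v,z_j},\mathbb E\,\Psi_{v,r,\omega}\rangle\,d\nu(v,r).$$

The inner products are taken in the separable Hilbert space $L^2(\Gamma)$. The second formula holds because $z_j^*$ has the law of $z_j$ and is independent of $\omega$.

The difference of the two integrands does not change if $\Psi$ is replaced by $\Psi-\frac12$, whose norm is at most $\frac12$. For fixed $(v,r)$, the element $p_{v,z_j}$ is a function of $z_j$ with norm at most 4, and $\Psi_{v,r,\omega}$ is a function of $\omega$. By Lemma 3.1 the difference is at most $15\alpha\cdot4\cdot\frac12=30\alpha$ in absolute value. Integrating with respect to $\nu$ finishes the proof. □

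## 5 Error bounds

We first treat independent samples. This is the usual online to batch argument [6], with a truncation because the iterates are not projected onto a ball. Let $f_\gamma$ be the minimizer of $\mathcal E(f)+\gamma\|f\|_K^2$ over $\mathcal H_K$, and let $R=\|f_\gamma\|_K$.

**Proposition 5.1** *Let $V$ be convex, and run (2.1) with the rule (2.2) on $n$ independent samples with distribution $\rho$. For $\Lambda\ge1$, with confidence $1-2e^{-\Lambda}$,*

$$\mathcal E(\eta\bar F)\le\mathcal E(f_\gamma)+\gamma R^2+C_1\eta\Lambda,$$

*where $C_1$ is an absolute constant.*

*Proof* Write $f_j=\eta F_j$ and

$$d_j=\|f_j-f_\gamma\|_K,\qquad\Delta_j=f_{j-1}(x_j)-f_\gamma(x_j),\qquad\varepsilon_j=2G(x_j)+8\xi_j .$$

Then $d_0=R$ and $|\Delta_j|\le d_{j-1}$. The recursion reads

$$f_j=f_{j-1}+\eta\big(c_j+\tfrac12\xi_j'\big)K_{x_j},\qquad c_j=-V'\big(y_j,f_{j-1}(x_j)+\eta\varepsilon_j\big).$$

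Put

$$l_j=V(y_j,f_{j-1}(x_j))-V(y_j,f_\gamma(x_j)),\qquad e_j=\mathcal E(f_{j-1})-\mathcal E(f_\gamma).$$

By convexity,

$$V(y_j,f_\gamma(x_j))\ge V\big(y_j,f_{j-1}(x_j)+\eta\varepsilon_j\big)+c_j(\Delta_j+\eta\varepsilon_j).$$

The Lipschitz condition then gives $c_j\Delta_j\le-l_j+2\eta|\varepsilon_j|$. Expanding $d_j^2$, we obtain

$$d_j^2+2\eta e_j\le d_{j-1}^2+2\eta\mu_j+\eta^2q_j,\tag{5.1}$$

where

$$\mu_j=e_j-l_j+\tfrac12\xi_j'\Delta_j,\qquad q_j=4|\varepsilon_j|+2+\tfrac12\xi_j'^{\,2}.$$

Since $-2\gamma f_\gamma$ is a subgradient of $\mathcal E$ at $f_\gamma$, we also have

$$e_j\ge-2\gamma R\,d_{j-1}.\tag{5.2}$$

Given $x_j$, the variable $\varepsilon_j$ is centered Gaussian with variance at most 68. So $\mathbb Ee^{q_j/C'}\le e$ for an absolute constant $C'\ge1$. By Jensen's inequality the same holds for the average of the $q_j$. Setting $C_0=\sqrt{2C'}$, we find that with confidence $1-e^{-\Lambda}$,

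$$\sum_{j=1}^nq_j\le C_0^2\,n\Lambda .\tag{5.3}$$

Let $\mathcal F_j$ be generated by $G$ and by $z_i,\xi_i,\xi_i'$ for $i\le j$. Independence gives $\mathbb E(l_j\mid\mathcal F_{j-1})=e_j$, and $|l_j|\le d_{j-1}$. Integrating over $\xi_j'$ and then using Hoeffding's lemma, we get

$$\mathbb E\big(e^{s\mu_j}\mid\mathcal F_{j-1}\big)\le e^{s^2d_{j-1}^2},\qquad s\in\mathbb R .$$

Put $h=\eta\sqrt{n\Lambda}$ and $B=10(R+C_0h)$. Apply the maximal inequality for nonnegative supermartingales with $s=\sqrt{\Lambda/n}/B$. It shows that with confidence $1-e^{-\Lambda}$,

$$\max_{j\le n}\sum_{i=1}^j\mu_i\mathbf 1_{\{d_{i-1}\le B\}}\le2B\sqrt{n\Lambda}.\tag{5.4}$$

Assume (5.3) and (5.4). If $d_0,\dots,d_{j-1}\le B$, then summing (5.1) yields

$$d_j^2+2\eta\sum_{i=1}^je_i\le R^2+4Bh+C_0^2h^2.\tag{5.5}$$

By (5.2) and $\eta\gamma n=1$, this implies

$$d_j^2\le R^2+C_0^2h^2+4B(R+h)\le B^2 .$$

By induction, (5.5) holds for $j=n$. Finally, $\mathcal E$ is convex and $4Bh\le R^2+(400+40C_0)h^2$, so

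$$\mathcal E(\eta\bar F)-\mathcal E(f_\gamma)\le\frac1n\sum_{i=1}^ne_i\le\frac\gamma2\big(R^2+4Bh+C_0^2h^2\big)\le\gamma R^2+C_1\gamma h^2 .$$

Since $\gamma h^2=\eta\Lambda$, this is the claim. □

*Proof of Theorem 2.2* The subsample $z_k,\dots,z_{nk}$ satisfies the hypothesis of Theorem 2.3 with $\alpha=\alpha_k$ and constant $\zeta$. Let $\Lambda=\log(4/\delta)$ and $W=2G+2G'$. The element $W$ has the law of $\sqrt8\,G$. By Lemma 3.2(2) and the Lipschitz condition, with confidence $1-e^{-\Lambda}$,

$$|\mathcal E(f+\eta W)-\mathcal E(f)|\le9\eta\Lambda\qquad\text{for all }f\in\mathcal H_K .\tag{5.6}$$

Put $T=\mathcal E(f_\gamma)+\gamma R^2+(C_1+9)\eta\Lambda$, and let $\bar F^*$ be the average obtained from independent samples. Proposition 5.1 and (5.6) give

$$P\{\mathcal E(\eta(\bar F^*+W))>T\}\le3e^{-\Lambda}.$$

This event is determined by the second component of $U^*$. Theorem 2.3 therefore gives

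$$P\{\mathcal E(\eta(\bar F+W))>T\}\le3e^{-\Lambda}+30n\alpha_k .$$

Using (5.6) once more, we conclude that $\mathcal E(\hat f)\le T+9\eta\Lambda$ with confidence $1-\delta-30n\alpha_k$. The theorem follows because $\eta=1/(\gamma n)$ and $\Lambda\le2\log(2/\delta)$. □

## 6 Learning rates

Fix $0<\delta<1/2$ and suppose that $30n\alpha_k\le\delta$. Then Theorem 2.2 holds with confidence $1-2\delta$. The choice $\gamma=n^{-1/2}$ gives $\mathcal R(\hat f)\le O(n^{-1/2})$. Under (2.3), the choice $\gamma=n^{-1/(1+\beta)}$ gives $\mathcal E(\hat f)-\mathcal E^*=O(n^{-\beta/(1+\beta)})$. It remains to choose $k$.

*Proof of Corollary 2.4* Take $k=\lceil(30am/\delta)^{1/(1+t)}\rceil$. Then $30n\alpha_k\le30amk^{-1-t}\le\delta$, and $n$ has order $m^{t/(1+t)}$. □

*Proof of Corollary 2.5* Take $k=\lceil(2c^{-1}\log m)^{1/b}\rceil$. Then $30n\alpha_k\le30a/m\le\delta$ for large $m$, and $n$ has order $m/(\log m)^{1/b}$. □

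## 7 Lower bounds

We construct a stationary sequence in $\mathbb F_2^N$ with very small mixing coefficients, in which $m$ consecutive terms usually lie in a common hyperplane. The use of a hierarchy of time scales is inspired by the pseudorandom generator of [15]. The Fourier estimate below is a form of the leftover hash lemma.

Let $D\ge1$ be an integer, and put

$$J=\lceil\log_2m\rceil,\qquad N=9D(J+1)+1 .$$

For each *level* $j=0,\dots,J$, take an independent Poisson process on $\mathbb R$ with rate $4D\,2^{-j}$. Give every point an independent *mark*, uniform in $\mathbb F_2^N$. A point is *active* at time $s$ if it is among the last $9D$ points of its level before $s$. Thus the points of each level expire in the order of their arrival.

Given all points and marks, choose the $x_i$, $i\in\mathbb Z$, independently, with $x_i$ uniform on

$$\{x\in\mathbb F_2^N:\ x\cdot u=0\text{ for every mark }u\text{ active at time }i\}.\tag{7.1}$$

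The sequence $\{x_i\}$ is strictly stationary.

**Lemma 7.1** *The sequence $\{x_i\}$ satisfies*

$$\alpha_i\le2N\exp\Big(-\frac D{36}\max\{1,i/m\}\Big),\qquad i\ge1 .$$

*Proof* Let $A\in\sigma(x_l:l\le k)$ and $B\in\sigma(x_l:l\ge k+i)$. Let $\mathcal T$ denote the unmarked points. The probability $P(A\mid\mathcal T)$ depends only on the points before $k$. Exactly $9D$ points of each level are active at time $k+i$, and the marks are independent and identically distributed. So $P(B\mid\mathcal T)$ depends only on the points after $k+i$. These two conditional probabilities are therefore independent, and

$$\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)=\mathbb E\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B\mid\mathcal T).\tag{7.2}$$

*A bound for every lag.* Put $s=k+\frac12$. Call $\mathcal T$ *regular* if, for every level $j$,

- each of $(s-2^{j-1},s)$ and $(s,s+2^{j-1})$ contains at least $D$ points of level $j$, and
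- each of $(s-2^j,s)$ and $(s,s+2^j)$ contains at most $8D$ points of level $j$.

These counts have means $2D$ and $4D$ respectively. By (3.1), regularity fails with probability at most $4(J+1)e^{-D/4}$.

Fix a regular $\mathcal T$. Among the $9D$ points of a level that are active at $s$, call the latest $D$ *young*, the earliest $D$ *old*, and the rest *middle*. At level $j$, young points arrive after $s-2^{j-1}$ and expire after $s+2^j$. Old points arrive before $s-2^j$ and expire before $s+2^{j-1}$.

List the marks active at $s$ as $u_1,\dots,u_{N-1}$, going from level $J$ down to level 0 and placing the middle points first within each level. Given these marks, $A$ and $B$ are conditionally independent. Let $P_A$ and $P_B$ be their conditional probabilities, which are functions of $u_1,\dots,u_{N-1}$. Write

$$\partial_lP_A=\mathbb E(P_A\mid u_1,\dots,u_l)-\mathbb E(P_A\mid u_1,\dots,u_{l-1}),$$

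and define $\partial_lP_B$ likewise. Then

$$|\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B\mid\mathcal T)|\le\sum_{l=1}^{N-1}\|\partial_lP_A\|_2\,\|\partial_lP_B\|_2 .\tag{7.3}$$

Every factor is at most 1. We show that in each term one factor is at most $2^{-D/2}$.

Suppose that $u$ and $u'$ are active at $s$ and that $u'$ arrived first. At every time before $s$ at which $u$ is active, so is $u'$. Replacing $u$ by $u+u'$ therefore changes none of the spaces (7.1) at those times, and it leaves $P_A$ unchanged. In the same way, if $u'$ expires after $u$, this replacement leaves $P_B$ unchanged. We use this in three cases.

- A middle point of level $j$ arrives after the $D$ old points of level $j$.
- A young point of level $j\ge1$ arrives after the $D$ old points of level $j-1$.
- An old point of level $j\ge1$ expires before the $D$ young points of level $j-1$.

In each case, one of $P_A,P_B$ is invariant under adding to $u_l$ any of $D$ marks $\mathbf u'$ that come later in the list. In that function, fix $u_1,\dots,u_{l-1}$ and average over the later marks other than $\mathbf u'$. This gives a function $h(u_l,\mathbf u')\in[0,1]$ with the same invariance.

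Let $\hat h(\chi,\mathbf u')$, $\chi\in\mathbb F_2^N$, be the Fourier coefficients of $h$ in the variable $u_l$. By the invariance, $\hat h(\chi,\mathbf u')=0$ unless $\chi$ is orthogonal to all $D$ marks in $\mathbf u'$. For $\chi\ne0$ this has probability $2^{-D}$. The Schwarz inequality and Parseval's identity give

$$\operatorname{Var}_{u_l}\big(\mathbb E_{\mathbf u'}h\big)=\sum_{\chi\ne0}\big(\mathbb E_{\mathbf u'}\hat h(\chi,\mathbf u')\big)^2\le2^{-D}\sum_\chi\mathbb E_{\mathbf u'}\hat h(\chi,\mathbf u')^2\le2^{-D}.$$

So the corresponding factor in (7.3) is at most $2^{-D/2}$.

Only the young and old points of level 0 remain. The young ones arrive after $k$, so $P_A$ does not depend on their marks. The old ones expire before $k+1$, so $P_B$ does not depend on theirs. The corresponding terms of (7.3) vanish. By (7.2),

$$\alpha_i\le N2^{-D/2}+4(J+1)e^{-D/4}\le2Ne^{-D/4}.$$

This proves the lemma for $i\le9m$.

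*Long lags.* If every level has at least $9D$ points in $(k,k+i)$, then no mark is active both at a time $\le k$ and at a time $\ge k+i$. In that case the conditional covariance vanishes. For $i\ge9m$, each of these counts has mean at least $2Di/m\ge18D$. By (3.1) and (7.2), $\alpha_i\le(J+1)e^{-Di/(4m)}$, which completes the proof. □

*Proof of Theorem 2.6* We have

$$i^b\le m^b\max\{1,i/m\},\qquad\log i\le(1+\log m)\max\{1,i/m\}.$$

Take $D=\lceil C_2m^b\rceil$ in the exponential case and $D=\lceil C_2\log m\rceil$ in the polynomial case. If $C_2$ is large enough in terms of the decay parameters, Lemma 7.1 gives the required decay condition. In both cases $N=O(1/\epsilon_m)$.

Identify $X=\{0,1\}^N$ with $\mathbb F_2^N$ and let $Y=\{0,1\}$. Define, with the sum taken in $\mathbb R$,

$$K(x,x')=\frac1N\sum_{l=1}^Nx^{(l)}x'^{(l)},\qquad V(y,t)=\operatorname{dist}\Big(t,\frac{y+2\mathbb Z}N\Big).$$

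The loss is 1-Lipschitz, and $V(0,t)+V(1,t)=1/N$ for all $t$.

For $\theta\in\mathbb F_2^N$, label the inputs by $y_i=\theta\cdot x_i\in\{0,1\}$ and write $\mathcal E_\theta$ for the risk. The labelled sequence is stationary and has the same mixing coefficients as $\{x_i\}$. The function $K_\theta$ lies in the unit ball and has risk zero. Hence $\mathcal R=\mathcal E_\theta$.

The space (7.1) has dimension at least one, so $P\{x_i\ne0\}\ge1/2$. The law of $x_i$ is invariant under invertible linear maps, so it is uniform given $x_i\ne0$. It follows that $P\{u\cdot x_i=1\}\ge1/4$ for every fixed $u\ne0$. Consequently, for every function $f$,

$$\mathcal E_\theta(f)+\mathcal E_{\theta+u}(f)\ge\frac1{4N},\qquad u\ne0 .\tag{7.4}$$

Let $\Delta$ be the mark of the last point of level $J$ before time 1. Let $H$ be the event that $\Delta\ne0$ and that level $J$ has at most $8D$ points in $[1,m]$. This count has mean at most $4D$, so

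$$P(H)\ge1-e^{-4/3}-2^{-N}\ge\tfrac23 .$$

On $H$ the mark $\Delta$ is active at times $1,\dots,m$. Therefore $\Delta\cdot x_i=0$ for $1\le i\le m$.

(i) Let $\theta$ be uniform and independent of the construction. Then $\theta+\Delta$ is also uniform and independent of the construction. On $H$ the two parameters produce the same labelled sample, and hence the same output when the algorithm uses the same internal randomness. By (7.4), this output has risk at least $1/(8N)$ for one of the two parameters. Thus

$$P\Big\{\mathcal E_\theta(f_{\mathbf z})\ge\frac1{8N}\Big\}\ge\frac{P(H)}2\ge\frac13 .$$

Some fixed $\theta$ satisfies the same inequality.

(ii) Take $\theta=0$. On $H$ the function $K_\Delta$, which has values in $[0,1]$, has empirical risk zero and risk at least $1/(4N)$. For $0\le t\le1$,

$$V(0,t)=t_++2\sum_{l=1}^{N-1}(-1)^l\Big(t-\frac lN\Big)_+=N\big(V_1(t)-V_2(t)\big),$$

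where $NV_1$ collects the terms with positive sign and $NV_2$ those with negative sign. Both $V_1$ and $V_2$ are nonnegative, convex and 1-Lipschitz. On $H$, the risk and the empirical risk of $K_\Delta$ differ by at least $1/(8N^2)$ for at least one of these two losses. So for one fixed loss among them, this happens with probability at least $1/3$. □

## 8 Discussions

For independent samples, stability, leave one out analysis and Rademacher averages all lead to the same capacity independent rate. Under strong mixing their conclusions separate. The bound (1.2) produced by the first two can still be attained for every convex Lipschitz loss, with the effective number of observations familiar from β-mixing. The uniform bound produced by the third is false for polynomial mixing and for exponential mixing with small $b$. Its consequence for nonconvex losses then fails for every algorithm.

Theorem 2.3 may be useful beyond risk bounds, since it applies to arbitrary bounded update rules and arbitrary events. It also shows that the smoothed output is nearly independent of all later data in total variation. The output can therefore be validated on later data as if it were a fixed function.

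Two questions are left open. First, the upper bounds concern the randomized online algorithm (2.2). We do not know whether the unperturbed scheme (1.1) satisfies them. Second, for polynomial mixing with a fixed exponent $t$, we have not shown that the exponent $t/(2t+2)$ is optimal. In particular, it is open whether the exact rate $m^{-1/2}$ is attainable for convex losses whenever $\sum_i\alpha_i<\infty$.

## References

1. Agarwal, A., Duchi, J.C.: The generalization ability of online algorithms for dependent data. IEEE Trans. Inform. Theory **59**, 573–587 (2013)
2. Amin, K., Joseph, M., Mao, J.: Pan-private uniformity testing. In: Proc. Conference on Learning Theory (2020)
3. Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: risk bounds and structural results. J. Mach. Learn. Res. **3**, 463–482 (2002)
4. Berbee, H.C.P.: Random Walks with Stationary Increments and Renewal Theory. Mathematical Centre Tracts 112, Amsterdam (1979)
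5. Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. **2**, 499–526 (2002)
6. Cesa-Bianchi, N., Conconi, A., Gentile, C.: On the generalization ability of on-line learning algorithms. IEEE Trans. Inform. Theory **50**, 2050–2057 (2004)
7. Cheu, A., Ullman, J.: The limits of pan privacy and shuffle privacy for learning and estimation. In: Proc. ACM Symposium on Theory of Computing (2021)
8. Dedecker, J., Kroll, M., Merlevède, F., Wendler, M.: The empirical process of strongly mixing data. arXiv:2612.26461 (2026)
9. Dehling, H.: A note on a theorem of Berkes and Philipp. Z. Wahrsch. Verw. Gebiete **62**, 39–42 (1983)
10. Dehling, H., Philipp, W.: Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. **10**, 689–701 (1982)
11. Dwork, C., Naor, M., Pitassi, T., Rothblum, G.N., Yekhanin, S.: Pan-private streaming algorithms. In: Proc. Innovations in Computer Science (2010)
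12. Hall, R., Rinaldo, A., Wasserman, L.: Differential privacy for functions and functional data. J. Mach. Learn. Res. **14**, 703–727 (2013)
13. Hang, H., Feng, Y., Steinwart, I., Suykens, J.A.K.: Learning theory estimates with observations from general stationary stochastic processes. Neural Comput. **28**, 2853–2889 (2016)
14. Hang, H., Steinwart, I.: Fast learning from α-mixing observations. J. Multivariate Anal. **127**, 184–199 (2014)
15. Impagliazzo, R., Nisan, N., Wigderson, A.: Pseudorandomness for network algorithms. In: Proc. ACM Symposium on Theory of Computing (1994)
16. Jain, P., Thakurta, A.: (Near) dimension independent risk bounds for differentially private learning. In: Proc. International Conference on Machine Learning (2014)
17. Merlevède, F., Peligrad, M., Rio, E.: Bernstein inequality and moderate deviations under strong mixing conditions. In: High Dimensional Probability V, IMS Collections, vol. 5, pp. 273–292 (2009)
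18. Merlevède, F., Peligrad, M., Rio, E.: A Bernstein type inequality and moderate deviations for weakly dependent sequences. Probab. Theory Related Fields **151**, 435–474 (2011)
19. Modha, D.S., Masry, E.: Minimum complexity regression estimation with weakly dependent observations. IEEE Trans. Inform. Theory **42**, 2133–2145 (1996)
20. Mohri, M., Rostamizadeh, A.: Rademacher complexity bounds for non-i.i.d. processes. In: Advances in Neural Information Processing Systems 21 (2008)
21. Mohri, M., Rostamizadeh, A.: Stability bounds for stationary φ-mixing and β-mixing processes. J. Mach. Learn. Res. **11**, 789–814 (2010)
22. Steinwart, I., Hush, D., Scovel, C.: Learning from dependent observations. J. Multivariate Anal. **100**, 175–194 (2009)
23. Sun, H., Wu, Q.: Regularized least square regression with dependent samples. Adv. Comput. Math. **32**, 175–189 (2010)
24. Sun, Z., Lin, S.-B.: Distributed learning with dependent samples. arXiv:2002.03757 (2020)
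25. Yu, B.: Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab. **22**, 94–116 (1994)
26. Zhang, T.: Leave-one-out bounds for kernel methods. Neural Comput. **15**, 1397–1437 (2003)
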